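# Online Dynamic B-Matching with Nearly Optimal Routing Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

In online dynamic $b$-matching, an algorithm keeps at most $b$ optical links per node. It pays for each request that has no direct link, and it pays $\alpha$ for each link it changes. The known ratios, $O(b)$ deterministic and $O(\log b)$ randomized, multiply both costs. We ask whether the routing cost has to be multiplied at all.

For every $\varepsilon\in(0,1]$, we give a randomized algorithm against oblivious adversaries. Up to an additive constant, it pays at most $1+\varepsilon$ times the routing cost plus $\mathrm{poly}(1/\varepsilon)\log(2b)$ times the reconfiguration cost of any offline schedule, provided that routing one request costs $O(\alpha)$. Neither factor depends on the network size, and the dependence on $b$ is optimal. The main tool is an online rounding of the matching polytope of any graph that preserves a $1-\delta$ fraction of every edge's value, with amortized recourse $\mathrm{poly}(1/\delta)$. Our bounds concern cost, not running time.

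**Keywords:** online algorithms, $b$-matching, reconfigurable networks, online rounding, hard-core distributions

## 1 Introduction

### 1.1 Motivation: What Does a Competitive Ratio Promise?

Reconfigurable optical links take traffic off the fixed network of a datacenter. Bienkowski, Fuchssteiner, Marcinkowski and Schmid [1] modeled the scheduling of these links as online dynamic $b$-matching and gave an $O(b)$-competitive algorithm. Randomization improves the ratio to $O(\log b)$ [2]. Both bounds assume that routing one request costs $O(\alpha)$, and both are asymptotically tight.

These guarantees can nevertheless say little about the traffic that is offloaded. Suppose that the best schedule halves the cost of using the fixed network alone. Then an algorithm that never creates a link is already within a factor of 2 of it. A guarantee that is informative on such workloads needs a factor close to 1 on the routing cost.

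We therefore ask whether the price of not knowing the future can be charged almost entirely to reconfiguration. Equivalently, can an online algorithm with cheaper reconfigurations nearly match an offline one, and how much cheaper must they be?

### 1.2 Problem in a Nutshell

**Input.** There is a set $V$ of $n$ nodes. Let $V^2$ be the set of unordered node pairs, and let $E_v$ be the set of pairs containing $v$. A pair $e$ has distance $\ell_e\le\ell_{\max}$ in the fixed network. A sequence $\sigma$ of pairs, the requests, arrives online.

**Output.** An algorithm maintains a $b$-matching $M\subseteq V^2$, that is, a set with $|M\cap E_v|\le b$ for all $v$. Initially $M$ is empty.

**Costs.** A request $e$ costs $\ell_e$ if $e\notin M$, and nothing otherwise. After serving it, the algorithm may add and remove edges at cost $\alpha$ each. We denote the two totals by $\mathrm{rout}$ and $\mathrm{rec}$, and their sum by $\mathrm{cost}$. As in [2], let $\gamma=1+\ell_{\max}/\alpha$.

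**Online algorithms.** For $\rho,s\ge0$, we call an online algorithm $\mathrm{On}$ *$(\rho,s)$-competitive* if
$$
\mathbb E[\mathrm{cost}(\mathrm{On},\sigma)]\le \rho\cdot\mathrm{rout}(\mathrm{Off},\sigma)+s\cdot\mathrm{rec}(\mathrm{Off},\sigma)+\beta
$$
for every $\sigma$ fixed in advance and every offline schedule $\mathrm{Off}$. As in [1], $\beta$ may depend on the network and the parameters, but not on $\sigma$. Ordinary competitiveness is the case $\rho=s$.

### 1.3 Our Contributions

- We give a randomized $(1+\varepsilon,\ \gamma\cdot\mathrm{poly}(1/\varepsilon)\cdot\log(2b))$-competitive algorithm (Theorem 2). For fixed $\varepsilon$, this keeps the reconfiguration factor of [2] and lowers its routing factor from $O(\gamma\log b)$ to $1+\varepsilon$. The algorithm has the same degree bound $b$ as the offline schedule.
- We round a moving point of the matching polytope online, losing a $\delta$ fraction on each edge, with amortized recourse $\mathrm{poly}(1/\delta)$ (Theorem 1). The graph need not be bipartite or of bounded degree.
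- We show that routing factor $1+\varepsilon$, for $\varepsilon\le1/3$, requires $s=\Omega(\log(2b)/\varepsilon)$ (Theorem 3). Moreover, for any $s$, deterministic algorithms have $\rho\ge b+1$, and uncoordinated per-node caches have $\rho\ge2-1/(b+1)$ (Theorem 4).

### 1.4 Challenges, Technical Novelty, Scope

An edge needs a slot at both of its endpoints. The algorithm of [2] handles this by intersecting independent caches, which loses a constant factor in routing. Rounding the degree constraints also loses a constant factor, already on a triangle. We therefore work with the convex hull of $b$-matchings.

The difficulty is to round points of this polytope almost without loss, while making few changes. Preserving the size of the matching does not suffice, because the next request may be to any edge. Moreover, the error on an edge must be small relative to the probability that it is *absent*, which may be about $1/b$.

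We draw the matching from a hard-core distribution. The key observation is that if every vertex is uncovered with probability at least $\delta$, then strongly correlated vertices form clusters of size $O(1/\delta)$. As a result, a local change propagates for only $\mathrm{poly}(1/\delta)$ steps in expectation. Per-node caches are needed only to repair rare overloads.

The paper is theoretical. We do not bound the running time, and the exponent of $1/\varepsilon$ is large and not optimized.

### 1.5 Organization

Section 2 presents and analyzes the algorithm, and Section 3 gives the lower bounds. Section 4 discusses related work, and Section 5 concludes.

## 2 Algorithm HCM

Our algorithm HCM (hard-core matching) keeps a number $x_e$ for each pair $e$, the intended probability that $e\notin M$. A request lowers $x_e$ slightly. With a small step size, $x$ moves little compared with the routing cost it incurs. We can thus afford a rounding procedure that makes many changes, as long as it is accurate and its overhead does not grow with $n$ or $b$.

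We identify sets with their indicator vectors and write $a^+=\max\{a,0\}$. The *movement* of a sequence $a^0,a^1,\dots$ is $\sum_t\|a^t-a^{t-1}\|_1$. A randomized online procedure has *recourse $C$* if, on every fixed input sequence, the expected movement of its output is at most $C$ times that of its input, plus a constant independent of the sequence. When procedures with independent coins are composed, their recourses multiply.

### 2.1 Algorithm Definition

Let $Q$ be the convex hull of the complements of $b-$matchings. It is closed under raising coordinates up to 1. Fix $\varepsilon\in(0,1/2]$ and set
$$
\tau=\varepsilon^3,\qquad \kappa=\frac{\varepsilon^4}{4b},\qquad \eta=\frac{\varepsilon}{C},
$$
where $C\ge1$ is the recourse bound $O(\varepsilon^{-40})$ of Lemma 6.

Initially $x_e=1$ for all $e$. After serving a request $e$, HCM does nothing if $x_e\le\kappa$. Otherwise the request is *active*, and HCM performs three steps.

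1. Obtain $\bar x$ from $x$ by multiplying coordinate $e$ by $\exp(-\eta\ell_e/(\gamma\alpha))$.
2. Replace $x$ by the point $x'\in Q$ minimizing $\sum_f\big(x'_f\ln(x'_f/\bar x_f)-x'_f\big)$.
3. Update $M$ by the rounding procedure of Lemma 6.

The vector $x$ is a deterministic function of the requests. The rounding procedure keeps three invariants.

- **Degree invariant:** $M$ is a $b$-matching.
- **Marginal invariant:** $\Pr[e\notin M]\le(1+19\varepsilon)x_e$.
- **Presence invariant:** if $x_e\le\kappa$, then $e\in M$.

We construct this procedure in Sections 2.2–2.4, starting with ordinary matchings.

### 2.2 Hard-Core Distributions

Let $H$ be a simple graph, and let $P(H)$ be the convex hull of its matchings. Given *activities* $\lambda_e>0$, the hard-core distribution $\mu_H$ chooses a matching $N$ with probability $\lambda(N)/Z(H)$. Here $\lambda(N)=\prod_{e\in N}\lambda_e$, and $Z(H)$ is the normalizing sum. Subgraphs inherit the activities.

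Let $p(v)$ be the probability that the matching misses $v$, and $p(u,v)$ the probability that it misses both $u$ and $v$. The marginal of an edge $e=uv$ is $y_e=\lambda_e\,p(u,v)$. For two distributions on matchings, let $d(\mu,\mu')$ be the least expected size of the symmetric difference over all couplings.

Fix $\delta\in(0,1]$. Call an edge $uv$ *heavy* if $p(u,v)<\delta^4/8$, and *light* otherwise. A *cluster* is a connected component of the spanning subgraph of heavy edges.

**Lemma 1.** *Suppose that $p(v)\ge\delta$ for all $v$. Then the light edges at any vertex have total activity at most $\Lambda=8/\delta^4$, and every cluster has at most $m=3/\delta$ vertices.*

*Proof.* A light edge has $\lambda_e\le\Lambda y_e$, and the marginals at a vertex sum to at most 1. This proves the first claim.

For the second, draw $N$ and $N'$ independently. The *swap at $v$* exchanges them on the component of $v$ in $N\triangle N'$. It is a probability-preserving involution. If $N'$ misses $v$ before the swap, then $N$ misses $v$ after it.

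Consider the event that $N$ misses $v$ and $N'$ misses $w\ne v$. If $v$ and $w$ lie in different components, the swap at $w$ makes $N$ miss both, so this case has probability at most $p(v,w)$. Otherwise $w$ is the other end of the path starting at $v$. For given $N$ and $N'$, at most one $w$ has this property. Hence
$$
\sum_{w\ne v}\big(p(v)p(w)-p(v,w)\big)^+\le p(v).\tag{1}
$$

Next, let $u,v,w$ be distinct, and consider the event that $N$ misses $u$ while $N'$ misses $v$ and $w$. Each of the three vertices has degree at most 1 in $N\triangle N'$, so no component contains all of them. If the component of $v$ contains neither $u$ nor $w$, swap at $v$. Then $N$ misses $u,v$, and $N'$ misses $w$. Otherwise $u$ and $w$ lie in different components, and the swap at $w$ makes $N$ miss both. Thus
$$
p(u)\,p(v,w)\le p(u,v)\,p(w)+p(u,w).
$$
If $uw$ is heavy, dividing by $p(u)p(w)$ gives
$$
\frac{p(v,w)}{p(w)}\le\frac{p(v,u)}{p(u)}+\frac{\delta^2}{8}.
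$$

Fix $v$. If $vw$ is heavy, then $p(v,w)/p(w)\le\delta^2/8$. By induction, $p(v,w)/p(w)\le k\delta^2/8$ for every $w\ne v$ within $k$ heavy edges of $v$. For $k\le4/\delta$, this gives $p(v,w)\le p(v)p(w)/2$, so $w$ contributes at least $p(v)\delta/2$ to (1). There are therefore at most $2/\delta$ such vertices.

If the cluster of $v$ had more than $2/\delta$ other vertices, breadth-first search would find $\lfloor2/\delta\rfloor+1$ of them within distance $4/\delta$, a contradiction. So the cluster has at most $1+2/\delta\le m$ vertices. ∎

**Lemma 2.** *Suppose that $p(v)\ge\delta$ for all $v$. Change the activity of one edge $e$, obtaining a distribution $\mu'$ in which $e$ has marginal $y'_e$. Then $d(\mu_H,\mu')\le54\,\delta^{-5}|y'_e-y_e|$.*

*Proof.* Define a random walk on states $(J,w)$, where $J$ is a subgraph of $H$ and $w$ is a vertex of $J$. The walk stops with probability $Z(J-w)/Z(J)$. It moves along an edge $ww'$ of $J$ to the state $(J-w,w')$ with probability $\lambda_{ww'}Z(J-w-w')/Z(J)$.

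With the same probabilities, $\mu_J$ is a mixture of $\mu_{J-w}$ and the distributions $\mu_{J-w-w'}$ with the edge $ww'$ added. By induction on $J$, the distance $d(\mu_J,\mu_{J-w})$ is at most the expected length of the walk from $(J,w)$.

Since $Z(J-w-w')\le Z(J-w)$, in every state a light step is at most $\Lambda$ times as likely as stopping. The walk stops exactly once, so it makes at most $\Lambda$ light steps in expectation. It never repeats a vertex, so by Lemma 1 it makes at most $m-1$ consecutive heavy steps. Its expected length is thus at most $m(\Lambda+1)-1\le27\delta^{-5}-1$.

Let $e=uv$, and apply this bound to $(H-e,u)$ and to $(H-u,v)$. It follows that $\mu_H$ conditioned on $e$ being absent and $\mu_H$ conditioned on $e$ being present are at distance at most $54\delta^{-5}$. Neither conditional distribution depends on $\lambda_e$. Both $\mu_H$ and $\mu'$ are mixtures of the two, with weights differing by $|y'_e-y_e|$. ∎

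The next lemma is a quantitative form of a theorem of Kahn and Kayll [3].

**Lemma 3.** *If $y\in(1-\delta)P(H)$, then $y_e\le\lambda_e\le Ky_e$ for all $e$, where $K$ depends only on $\delta$ and $\ln K=O(\delta^{-3})$.*

*Proof.* We have $p(v)\ge\delta$ for all $v$, so Lemma 1 applies. We use twice the following fact: deleting a vertex whose edges have total activity $a$ lowers $Z$ by a factor of at most $1+a$.

Fix a cluster $A$, and let $E(A)$ be the set of all edges with both ends in $A$. The probability $\pi(N)$ that the random matching restricted to $E(A)$ equals $N$ is proportional to
$$
\lambda(N)\cdot Z\big(H-E(A)-V(N)\big).
$$
All edges leaving $A$ are light, so the second factor varies by a factor of at most $(1+\Lambda)^m$ as $N$ varies. Let $N^*$ maximize $\lambda(N)$ over the matchings in $E(A)$. Then
$$
\pi(N)\le\frac{\pi(N)}{\pi(N^*)}\le(1+\Lambda)^m\frac{\lambda(N)}{\lambda(N^*)}.
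$$
Take logarithms and average over $\pi$. There are at most $m^m$ matchings in $E(A)$, so $\pi$ has entropy at most $m\ln m$. Therefore
$$
\ln\lambda(N^*)-\sum_{f\in E(A)}y_f\ln\lambda_f\le m\ln\big(m(1+\Lambda)\big).
$$
Since $y\in(1-\delta)P(H)$, the sum is at most $(1-\delta)\ln\lambda(N^*)$. Hence each edge of $E(A)$ has activity at most $\lambda(N^*)\le K_0:=(m(1+\Lambda))^{m/\delta}$.

The total activity at any vertex is now at most $\Lambda+mK_0$. So $p(u,v)\ge1/K$ for $K=(1+\Lambda+mK_0)^2$, and the lemma follows from $y_e=\lambda_e\,p(u,v)$. ∎

### 2.3 Rounding Matchings

We let the marginals float in a narrow band and change an activity only when its marginal is at the boundary of the band. The analysis pays for $\ln K$ rather than $K$, which keeps the recourse polynomial.

**Theorem 1.** *For every graph $H$ and every $\delta\in(0,1]$, there is an online procedure with recourse $O(\delta^{-9})$ that turns points $q\in P(H)$ into matchings $N$ with $\Pr[e\in N]\ge(1-\delta)q_e$ for every edge $e$ at all times.*

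*Proof.* It suffices to obtain the factor $1-4\delta$ for $\delta\le1/4$. First replace each $q_e$ by $(1-\delta)q_e+\delta/|E(H)|$. This keeps $q$ in $P(H)$, bounds its coordinates away from zero, and does not increase its movement.

Write $\theta_e=\ln\lambda_e$ and $g(\theta)=\ln Z(H)$, so that $\nabla g=y$. Let $r=(1-2\delta)q$. We keep $N$ hard-core distributed, with activities satisfying
$$
(1-3\delta)q_e\le y_e\le(1-\delta)q_e\qquad\text{for all }e.\tag{2}
$$
This gives the required marginals.

By Lemma 3, (2) implies $\lambda_e/r_e\in[1/2,2K]$. So $\theta$ stays in a compact box that depends only on $H$ and $\delta$. The Hessian of $g$ is the covariance matrix of $N$. It is positive definite, because the empty matching and all single edges have positive probability. Hence $g$ is $\omega$-strongly convex on the box for some $\omega>0$.

*The update.* The point $r$ lies in the interior of $P(H)$, so $g(\theta)-\langle r,\theta\rangle$ tends to infinity with $\|\theta\|$. Initially we take its minimizer, for which $y=r$. When $q$ changes to $q'$, we let $\theta'$ minimize
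$$
g(\theta')-\langle r',\theta'\rangle+\delta\sum_eq'_e|\theta'_e-\theta_e|.\tag{3}
$$
We draw the new matching, given the old one, from an optimal coupling of the two distributions.

The optimality conditions of (3) give (2) for $y'$ and $q'$. They also give $y'_e=(1-3\delta)q'_e$ if $\theta'_e>\theta_e$, and $y'_e=(1-\delta)q'_e$ if $\theta'_e<\theta_e$. Together with (2) for $y$ and $q$, this yields
$$
\omega\|\theta'-\theta\|_2^2\le\langle y'-y,\theta'-\theta\rangle\le\|q'-q\|_2\,\|\theta'-\theta\|_2.
$$
We subdivide each move of $q$ into short pieces along a segment, which leaves its movement unchanged. We may thus assume that $\|\theta'-\theta\|_1\le\ln2$ and $q'_e/q_e\in[1/2,2]$ in every update.

*Cost of an update.* Move from $\theta$ to $\theta'$ one coordinate at a time. Along the way, the probability of each matching stays within a factor of 2 of its initial value. Hence $p(v)\ge\delta/2$ and $0\le\partial y_e/\partial\theta_e\le y_e\le4q'_e$ throughout. By Lemma 2, applied with $\delta/2$, the expected number of changes is at most
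$$
O(\delta^{-5})\sum_eq'_e|\theta'_e-\theta_e|.\tag{4}
$$

*Amortization.* Let $\Psi=g(\theta)-\sum_er_e(\theta_e-\ln r_e)$. On states satisfying (2), $|\Psi|$ is bounded in terms of $H$ and $\delta$.

First change $r$ to $r'$ with $\theta$ fixed. We have $\partial\Psi/\partial r_e=1-\ln(\lambda_e/r_e)$, and $\lambda_e/r_e$ stays in $[1/4,4K]$. So $\Psi$ grows by at most $(1+\ln4K)\|q'-q\|_1$. Then change $\theta$ to $\theta'$. Comparing the values of (3) at $\theta'$ and at $\theta$ shows that $\Psi$ drops by at least $\delta\sum_eq'_e|\theta'_e-\theta_e|$.

Summing over all updates and using (4), the recourse is $O(\delta^{-5})\cdot(1+\ln4K)/\delta=O(\delta^{-9})$. ∎

### 2.4 Maintaining Invariants

For a graph $G$ with integer node capacities $c$, let $P(G,c)$ be the convex hull of its $c$-matchings, the edge sets with at most $c_v$ edges at each node $v$. Call $z\in P(G,c)$ *gapped* if no coordinate lies in $(1-\tau,1)$. For gapped points, a small additive error is also a small relative error in the probability of absence.

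**Lemma 4.** *Fix $G$ and an upper bound $c_{\max}$ on the capacities. There is an online procedure with recourse $O(\varepsilon^{-39})$ that turns pairs $(z,c)$, with $z\in P(G,c)$ gapped, into $c$-matchings $\tilde M$ with $\Pr[e\notin\tilde M]\le(1+\varepsilon)(1-z_e)$.*

*Proof.* We use a Tutte-type gadget graph $H$. For each edge $e=uv$ of $G$, it has two adjacent vertices $e_u$ and $e_v$. For each node $v$, it has $c_{\max}$ *ports*, each adjacent to all vertices $e_v$.

Call $e$ *pinned* if $z_e=1$. Let $k_v$ be $c_v$ minus the number of pinned edges at $v$, and call the first $k_v$ ports of $v$ *open*. Define $q$ as follows. The edge $e_ue_v$ has value $1-z_e$. For unpinned $e$, each edge from $e_v$ to an open port has value $z_e/k_v$. All other values are zero.

To see that $q\in P(H)$, draw a $c$-matching with marginals $z$. It contains all pinned edges. At each node, assign its unpinned edges to distinct open ports uniformly at random. For every edge $e$ not drawn, take $e_ue_v$. The resulting matching of $H$ has marginals $q$.

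Apply Theorem 1 to $q$ with $\delta=\varepsilon\tau/3$, obtaining $N$. Let $\tilde M$ consist of the pinned edges and the edges $e$ for which $N$ matches both $e_u$ and $e_v$ to open ports. This is a $c$-matching.

Let $e$ be unpinned. The edges from $e_u$ to $e_v$ and to open ports have total value 1, so $N$ contains none of them with probability at most $\delta$. The same holds at $e_v$. Also, $\Pr[e_ue_v\in N]\le1-(1-\delta)z_e$. Since $1-z_e\ge\tau$,
$$
\Pr[e\notin\tilde M]\le1-z_e+3\delta\le(1+\varepsilon)(1-z_e).
$$

For the recourse, consider a change from $(z,c)$ to $(z',c')$ of size $\Delta$ in the $\ell_1$ norm. At most $\Delta/\tau$ edges become pinned or unpinned, so $\sum_v|k'_v-k_v|=O(\Delta/\tau)$. Spreading a total value of at most $k$ over $k'>k$ ports instead of $k$ ports changes $q$ by at most $2(k'-k)$. Therefore $\|q'-q\|_1=O(\Delta/\tau)$.

Each change of $\tilde M$ is due to a change of $N$, to an edge becoming pinned or unpinned, or to a port opening or closing. Each such event affects at most one edge of $\tilde M$. The recourse is thus $O(\delta^{-9}/\tau)=O(\varepsilon^{-39})$. ∎

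We now turn $z=1-x$ into a gapped point by rounding the small coordinates of $x$ to $0$ or $\tau$. This can violate both degree and odd-set constraints, so we give each node a little extra room.

At the start, draw $\xi_e$ for each pair and $\xi_v$ for each node, independently and uniformly from $(0,1)$. Call $e$ *small* if $x_e<\tau$, and define
$$
\tilde x_e=\begin{cases}x_e&\text{if $e$ is not small},\\ \tau&\text{if $e$ is small and }(1+\varepsilon)(x_e-\kappa)\ge\tau\xi_e,\\ 0&\text{otherwise.}\end{cases}
$$
For $v\in V$, let
$$
D_v=\sum_{e\in E_v}(x_e-\tilde x_e),\qquad a_v=\big\lceil(D_v-\xi_v\varepsilon/2)^+\big\rceil,\qquad c_v=b+1+2a_v.
$$
Let $G$ be the complete graph on $V$, with a *dummy edge* from each $v\in V$ to a new leaf of capacity 2. Set $\tilde z_e=1-\tilde x_e$ on $V^2$, and $\tilde z_e=1-\varepsilon$ on the dummy edges. All capacities are at most $b+1+2n$.

**Lemma 5.** *For $x\in Q$, the point $\tilde z$ is a gapped point of $P(G,c)$, and $\Pr[a_v>0]\le2\varepsilon$ for every $v\in V$. The map $x\mapsto(\tilde z,c)$ has recourse $O(1/\varepsilon)$.*

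*Proof.* *Recourse.* For fixed $\xi_e$, the value $\tilde x_e$ is nondecreasing in $x_e$. For small $e$, its mean is $\min\{\tau,(1+\varepsilon)(x_e-\kappa)^+\}$. Since $(1+\varepsilon)(\tau-\kappa)\ge\tau$, the mean is a 2-Lipschitz function of $x_e$ on all of $[0,1]$. Similarly, $a_v$ is nondecreasing in $D_v$, and its mean over $\xi_v$ is $(2/\varepsilon)$-Lipschitz. By monotonicity, each expected absolute change equals the absolute change of the mean, which proves the bound.

*Probability.* Let $T$ be the set of $e\in E_v$ with $(1+\varepsilon)(x_e-\kappa)<\tau$. All other pairs of $E_v$ have $\tilde x_e\ge x_e$. Pairs in $T$ have $z_e>1/2$, so $|T|\le2b$.

Let $w=\sum_{e\in T}(x_e-\kappa)^+$ and $Y=\sum_{e\in T}\tilde x_e$. Then $\mathbb EY=(1+\varepsilon)w$, $\operatorname{Var}Y\le2\tau w$, and
$$
D_v\le2b\kappa+(\mathbb EY-Y)-\varepsilon w.
$$
If $w>0$, the inequality $(t-\varepsilon w)^+\le t^2/(4\varepsilon w)$ gives $\mathbb E[D_v^+]\le2b\kappa+\tau/(2\varepsilon)\le\varepsilon^2$. If $w=0$, then $Y=0$ and the same bound holds. Thus $\Pr[a_v>0]\le(2/\varepsilon)\,\mathbb E[D_v^+]\le2\varepsilon$.

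*Feasibility.* By construction, $\tilde z$ has no coordinate in $(1-\tau,1)$. We use the description of $P(G,c)$ in [4, Theorem 33.2], rewritten in terms of slacks. For a vector $\zeta\in[0,1]^{E(G)}$, let $\mathrm{sl}(v)=c_v-\sum_{e\ni v}\zeta_e$, and let $\partial U$ be the set of edges leaving a node set $U$. Then $\zeta\in P(G,c)$ if and only if all slacks are nonnegative and
$$
\sum_{v\in U}\mathrm{sl}(v)+\sum_{e\in F}(1-\zeta_e)+\sum_{e\in\partial U\setminus F}\zeta_e\ge1\tag{5}
$$
whenever $F\subseteq\partial U$ and $\sum_{v\in U}c_v+|F|$ is odd.

For $v\in V$, the slack of $\tilde z$ with respect to $c_v$ exceeds the slack of $z$ with respect to $b$ by $\varepsilon+2a_v-D_v$. Since $D_v\le a_v+\varepsilon/2$, the new slack is nonnegative, and it is at least 1 if $a_v>0$. The new leaves also have slack at least 1.

For $U=\{v\}$, inequality (5) reads $2\sum_{e\in F}\tilde z_e\le c_v+|F|-1$. It holds because the sum is at most $\min\{c_v,|F|\}$ and $c_v\ne|F|$.

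Now suppose that $\tilde z$ violates (5) with $|U|\ge2$. All terms are nonnegative, which has three consequences.

- We have $U\subseteq V$, and every $v\in U$ has $a_v=0$ and hence $D_v\le\varepsilon/2$.
- Each dummy edge at $U$ contributes at least $\varepsilon$, so $|U|<1/\varepsilon$.
- All dummy and small edges of $\partial U$ lie in $F$. Otherwise such an edge contributes at least $1-\varepsilon$, and a different dummy edge contributes at least $\varepsilon$.

Let $F'=F\cap V^2$. Then $b|U|+|F'|=\sum_{v\in U}c_v+|F|-2|U|$ is odd. So $z$ satisfies (5) for $(U,F')$ in the complete graph with capacities $b$. The left side for $\tilde z$ exceeds the left side for $z$ by
$$
\sum_{v\in U}(\varepsilon-D_v)+\varepsilon|U|+\sum_{e\in\partial U\cap V^2}(\tilde x_e-x_e).
$$
The last sum equals $-\sum_{v\in U}D_v-2\sum_{e\subseteq U}(\tilde x_e-x_e)$, and $\tilde x_e-x_e\le\tau$ for every $e$. The excess is therefore at least
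$$
\sum_{v\in U}(2\varepsilon-2D_v)-\tau|U|^2\ge|U|\,(\varepsilon-\tau|U|)\ge0.
$$
So $\tilde z$ satisfies (5), a contradiction. ∎

It remains to remove the edges in excess of $b$.

**Lemma 6.** *There is an online procedure with recourse $C=O(\varepsilon^{-40})$ that turns points $x\in Q$ into sets $M$ satisfying the three invariants.*

*Proof.* Composing Lemmas 5 and 4 gives $\tilde M$ with recourse $O(\varepsilon^{-40})$. For $e\in V^2$,
$$
\Pr[e\notin\tilde M]\le(1+\varepsilon)\,\mathbb E\tilde x_e\le(1+\varepsilon)^2x_e,
$$
and $e\in\tilde M$ whenever $x_e\le\kappa$. Call $v$ *overloaded* if $|\tilde M\cap E_v|>b$. This requires that $a_v>0$ or that the dummy edge of $v$ is absent. So it has probability at most $2\varepsilon+(1+\varepsilon)\varepsilon\le4\varepsilon$.

*Per-node caches.* Let $\hat x_e=\min\{1,2(x_e-\kappa)^+\}$. We claim that $\sum_{e\in E_v}(1-\hat x_e)\le b$. Let $I=\{e\in E_v:\hat x_e<1\}$. The claim is clear if $|I|\le b$. Otherwise $|I|\le(b+1)(|I|-b)$ and $\sum_{e\in I}x_e\ge|I|-b$. As $\kappa(b+1)\le1/2$, the claim follows from
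$$
\sum_{e\in I}\hat x_e\ge2(|I|-b)-2\kappa|I|\ge|I|-b.
$$

Using fresh coins, node $v$ keeps a set $S_v\subseteq E_v$ with $|S_v|\le b$ and $\Pr[e\notin S_v]=\hat x_e$. The standard rounding for paging [5] does this with recourse $O(1)$, as follows. Add $b$ filler items with equal probabilities, so that the inclusion probabilities sum to exactly $b$. To transfer probability $t$ from item $i$ to item $j$, remove $i$ on an event of probability $t$ and add $j$ on an event of probability $t$. The sizes $b+1$ and $b-1$ now have equal probability, at most $t$. Pair these outcomes, and move to the smaller set an item of the larger set that it lacks. The expected number of changes is at most $4t$.

*Repair.* Node $v$ keeps a set $X_v\subseteq(\tilde M\cap E_v)\setminus S_v$ of size $(|\tilde M\cap E_v|-b)^+$. Such a set exists because $|S_v|\le b$. After each update, $v$ discards the elements that are no longer eligible and restores the size with as few changes as possible. Each change of $\tilde M$ or $S_v$ causes $O(1)$ changes of $X_v$. We output
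$$
M=(\tilde M\cap V^2)\setminus\bigcup_vX_v.
$$

The recourse bound and the degree invariant follow. If $x_e\le\kappa$, then $e$ lies in $\tilde M$ and in the caches of both endpoints, which gives the presence invariant. Finally, $e\in X_v$ requires that $v$ is overloaded and that $e\notin S_v$, and these events are independent. Hence
$$
\Pr[e\notin M]\le(1+\varepsilon)^2x_e+2\cdot4\varepsilon\cdot2x_e\le(1+19\varepsilon)x_e.\qquad∎
$$

### 2.5 Competitive Ratio of HCM

The fractional part is analyzed by the usual relative-entropy argument [6, 7]. Let $R$ be the sum of $\ell_ex_e$ over all active requests, where $x_e$ is the value when the request arrives.

**Lemma 7.** *The movement of $x$ is at most $2\eta R/\alpha$. Moreover, for every schedule $\mathrm{Off}$,*
$$
R\le(1+\eta)\Big(\mathrm{rout}(\mathrm{Off},\sigma)+\frac{\gamma\ln(1/\kappa)}{\eta}\,\mathrm{rec}(\mathrm{Off},\sigma)\Big).
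$$

*Proof.* The summand for $f$ in Step 2 decreases on $[0,\bar x_f]$, and $Q$ is closed under raising coordinates. So $x'\ge\bar x$, and only Step 1 lowers coordinates. In particular, $x_e\ge\kappa\exp(-1)$ at all times.

With $h=\eta\ell_e/(\gamma\alpha)\le\eta$, Step 1 lowers $x_e$ by at most $hx_e$. The total decrease is thus at most $\eta R/\alpha$. All coordinates start at 1, so the total increase is no larger. This proves the first claim.

Let $x^*\in Q$ be the indicator vector of the pairs absent from the matching of $\mathrm{Off}$. Define
$$
\Phi=\sum_f\big(x_f+x^*_f(\ln(1/x_f)-1)\big).
$$
This potential is nonnegative and initially zero. Each edge that $\mathrm{Off}$ adds or removes raises it by at most $\ln(1/\kappa)$. Step 1 changes it by
$$
hx^*_e-(1-\exp(-h))\,x_e\le h\Big(x^*_e-\frac{x_e}{1+\eta}\Big).
$$
In Step 2, optimality gives $\sum_f(x^*_f-x'_f)\ln(x'_f/\bar x_f)\ge0$. So this step changes $\Phi$ by at most $\sum_f\big(x'_f-\bar x_f-x'_f\ln(x'_f/\bar x_f)\big)\le0$.

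Summing all changes and multiplying by $\gamma\alpha/\eta$ proves the second claim. ∎

**Theorem 2.** *For every $\varepsilon\in(0,1]$, there is a randomized $(1+\varepsilon,s)$-competitive algorithm for online dynamic $b$-matching with*
$$
s=O\big((1+\ell_{\max}/\alpha)\cdot\varepsilon^{-41}\log(2b/\varepsilon)\big).
$$

*Proof.* Consider HCM with parameter $\varepsilon\le1/2$. The cost of the first request and of creating the initial matching goes into $\beta$. By the presence invariant, inactive requests are free. By the marginal invariant, active requests cost at most $(1+19\varepsilon)R$ in expectation. By Lemmas 6 and 7, the expected reconfiguration cost is at most $\alpha C\cdot2\eta R/\alpha=2\varepsilon R$, plus a constant. Since $\eta=\varepsilon/C\le\varepsilon$, Lemma 7 gives
$$
\mathbb E[\mathrm{cost}(\mathrm{HCM},\sigma)]\le(1+21\varepsilon)(1+\varepsilon)\Big(\mathrm{rout}(\mathrm{Off},\sigma)+\frac{\gamma C\ln(1/\kappa)}{\varepsilon}\,\mathrm{rec}(\mathrm{Off},\sigma)\Big)+\beta.
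$$
The leading factor is at most $1+33\varepsilon$. Running HCM with parameter $\varepsilon/33$ proves the theorem. ∎

For fixed $\varepsilon$, one algorithm therefore has three guarantees:

- It is $O(\gamma\log(2b))$-competitive in the ordinary sense.
- It is $(1+\varepsilon)$-competitive against the offline optimum that pays $s\alpha$ per change.
- It is $(1+\varepsilon)$-competitive against the best static $b$-matching, the benchmark in the simulations of [1], whose reconfiguration cost is absorbed by $\beta$.

## 3 Lower Bounds

The first bound adapts a standard construction from online learning [8].

**Theorem 3.** *Let $\varepsilon\in(0,1/3]$, and let $\alpha$ be a positive integer. On a star with $b+1$ unit-length edges, every randomized $(1+\varepsilon,s)$-competitive algorithm has $s\ge\lfloor\log_2(b+1)\rfloor/(60\varepsilon)$.*

*Proof.* Let $k=\lfloor\log_2(b+1)\rfloor$ and $T=\lceil1/(8\varepsilon^2)\rceil\le1/(4\varepsilon^2)$. Label the star edges with $k$-bit strings, using every string at least once. A phase has $k$ stages of $T$ rounds each. In a round of stage $i$, draw a fair bit, and request $\alpha$ times each edge whose $i$-th bit equals it.

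When a round starts, the algorithm lacks some star edge. That edge is requested with probability $1/2$, and the algorithm then pays at least $\alpha$, either to add it or to route its requests. So it pays at least $\alpha kT/2$ per phase in expectation.

In each phase, $\mathrm{Off}$ omits one edge, whose label lists a least frequent bit of each stage. A sum of $T$ independent random signs has expected absolute value at least $\sqrt{T/2}$, by Khintchine's inequality. So, apart from the initial setup, $\mathrm{Off}$ pays per phase at most $\alpha k(T/2-\sqrt{T/8})$ for routing in expectation, and at most $2\alpha$ for reconfiguration. Letting the number of phases grow, we obtain
$$
2s\ge k\sqrt T\Big(\frac1{\sqrt8}-\frac{\varepsilon\sqrt T}{2}\Big)\ge\frac{k}{\sqrt8\,\varepsilon}\Big(\frac1{\sqrt8}-\frac14\Big)\ge\frac{k}{30\varepsilon}.\qquad∎
$$

The second bound applies to the two earlier approaches. Call an algorithm *uncoordinated* if each node $v$ caches at most $b$ pairs of $E_v$, and $M$ contains only pairs cached at both endpoints. Each cache may depend only on the requests involving its node, their arrival times, and shared random bits. The algorithm analyzed in [2] is of this form.

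**Theorem 4.** *For any $s$, an algorithm that is $(\rho,s)$-competitive on all networks has $\rho\ge b+1$ if it is deterministic, and $\rho\ge2-1/(b+1)$ if it is uncoordinated.*

*Proof.* We compare with static schedules, so $s$ affects only the additive term.

Against a deterministic algorithm, use the star above and always request an absent edge. The algorithm pays for every request. Omitting the least requested edge pays for at most a $1/(b+1)$ fraction of them.

Against an uncoordinated algorithm, use the complete unit-length network on $2b+2$ nodes. Choose a uniformly random spanning tree with two adjacent centers, each having $b$ leaves. Request its $2b+1$ edges independently and uniformly. The static schedule omits only the central edge.

At any time, each center fails to cache at least one of its $b+1$ tree edges. Consider the first such edge in a fixed order. Given the center, its neighbors and everything its cache depends on, the other center is uniform among those neighbors. So this edge is a leaf edge with probability $b/(b+1)$, and is the central edge otherwise. The expected number of tree edges absent from $M$ is therefore at least $2b/(b+1)+1/(b+1)=2-1/(b+1)$, compared with one for the static schedule. ∎

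## 4 Related Work

Online dynamic $b$-matching was introduced in [1], and the randomized ratio $O(\gamma\log b)$ is from [2]. The variant in which every requested edge must be created is the connection caching problem of Cohen, Kaplan and Zwick [9]. Sadeh and Kaplan [10] study the case where the links must also be partitioned into $b$ matchings.

Separate factors for service and movement costs go back to work on task systems and expert advice [11] and to the finely competitive paging of Blum, Burch and Kalai [5]. Buchbinder, Chen, Naor and Shamir [7] obtain such guarantees for experts and matroids. Our fractional algorithm follows this line and the projection method of Herbster and Warmuth [6]. The new part is the rounding.

The closest rounding results are the following. Bhattacharya, Buchbinder, Levin and Saranurak [12] round bipartite matchings with a small loss in cardinality and a recourse overhead logarithmic in $n$. Bhattacharya, Kiss, Sidford and Wajc [13] also preserve cardinality, with a focus on update time. Feldman, Kehne, Levin and Sarkar [14] preserve a fraction $(1-1/\mathrm e)^2\approx0.4$ of every edge's value with constant recourse. Their scheme needs only the degree constraints and also handles submodular objectives. Theorem 1 raises the per-edge fraction to $1-\delta$ for points of the matching polytope.

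Kahn and Kayll [3] proved that hard-core distributions with marginals in $(1-\delta)P(H)$ have activities bounded in terms of $\delta$, and that their correlations decay with distance; see also [15]. Section 2.2 builds on their ideas. It supplies polynomial bounds on the coupling distance and on $\ln K$, which Theorem 1 needs. Swapping along alternating paths is classical [16], and recursive couplings like that of Lemma 2 appear in the work of Chen and Gu [17]. Yoshida and Zhang [18] use such a coupling, with uniform activities, to compute $(1-\varepsilon)$-approximate matchings with sensitivity $\Delta^{O(1/\varepsilon)}$ in graphs of maximum degree $\Delta$.

## 5 Conclusion

The logarithmic loss in online dynamic $b$-matching can be charged to reconfiguration alone. For fixed $\varepsilon\le1/3$ and $\ell_{\max}=O(\alpha)$, a reconfiguration factor of $\Theta(\log(2b))$ is necessary and sufficient for routing factor $1+\varepsilon$, regardless of the network size.

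The optimal dependence on $\varepsilon$ remains open, as our upper and lower exponents are far apart. It would also be useful to have an efficient or distributed implementation of the rounding, and to know whether a similar guarantee holds for links that occupy three or more nodes.
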